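# The Price of a Hidden Test Weight in Robust Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged conformal prediction (`PCP`) calibrates on corrupted data without knowing the importance weight of the test point. Like split and weighted conformal prediction, it stays valid when calibration scores are replaced by arbitrary upper bounds. We determine how short the prediction sets of any method with this robustness can be. Our upper and lower bounds match up to constants, for every sample size and every weight distribution. For example, when the corruption probability is uniformly distributed, the excess length of `PCP` is at least of order $n^{-1/2}$, the optimum is of order $n^{-2/3}$, and access to the test weight allows $(\log n)/n$. Thus `PCP` can be improved polynomially, but a polynomial price for the hidden weight remains. The price can be avoided only by a rule that sometimes shrinks its prediction set when a calibration error grows.

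## 1 Introduction

### 1.1 Motivation

Feldman and Romano [1] study training data whose corruptions are explained by privileged information (PI), meaning features that are absent at test time. Weighted conformal prediction needs the test PI to compute the test weight. Their method, `PCP`, substitutes a high quantile of the calibration weights and compensates with a union bound. In their experiments this costs little.

We ask how much of the cost is unavoidable. The answer depends on a property that is usually taken for granted: overstating the model's calibration errors should never cause undercoverage.

### 1.2 Problem setup

Fix $\alpha\in(0,1/2]$ and let $\tau=1-\alpha$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha$.

Let $(S_i,Z_i,M_i)$, $i\le n+1$, be i.i.d. Here $S_i\in[0,1]$ is the non-conformity score of the clean pair $(X_i,Y_i)$ under a pretrained model, $Z_i$ is the PI, and $M_i$ indicates corruption. As in [1], $S\perp M\mid Z$, and the weight
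$$W=1/\mathbb P(M=0\mid Z)\in[1,\infty)$$
is a known function of $Z$. We fix the law of $(Z,M)$ and let the law of $S$ given $Z$ vary.

A *rule* observes $(Z_i,M_i)$ for $i\le n$, together with $S_i$ whenever $M_i=0$. Possibly using independent coins, it outputs a threshold $\hat q\in[0,1]$. The prediction set consists of the labels with score at most $\hat q$. Unless stated otherwise, a rule does not see $Z_{n+1}$. A rule is:

- **valid** if $\mathbb P(S_{n+1}\le\hat q)\ge\tau$ for every law of $S$ given $Z$;
- **robustly valid** if this also holds when it receives any inflated scores $S_i'\in[S_i,1]$, where the calibration sample and its inflation are jointly independent of the test point and the coins;
- **monotone** if, for fixed coins, $\hat q$ is nondecreasing in each observed score.

Every valid monotone rule is robustly valid.

**Example 1 (Conservative scores).** Some labels are known only to lie in a candidate set, so the analyst records the largest compatible score. After inspecting the data, she resolves some of these labels. Robust validity protects her whichever ones she picks.

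To measure efficiency, let $F$ be the distribution function of $S$ and let $q^*=F^{-1}(\tau)$. Call a law *regular* if $F$ has a 1-Lipschitz density that is at least $1/2$ on $[0,1]$. The *excess length* of a rule is
$$\Delta=\sup_{\text{regular laws}}\big(\mathbb E\hat q-q^*\big).$$
For absolute residuals, this is half the excess expected interval length.

### 1.3 Our contribution

The results involve three functionals of the weight distribution:
$$\mu=\mathbb E\min(W/n,1),\qquad \kappa_r=\min\{\varepsilon>0:\mathbb P((W/n)^r>\varepsilon)\le\varepsilon\},\quad r=1,2.$$
All three lie in $(0,1]$, and $\mu\ge1/n$. Our main result, given by Theorems 1 and 2, is that for every $n$ and every law of $(Z,M)$,
$$\boxed{\ \inf_{\text{robustly valid rules}}\Delta\ \asymp\ \mu+\kappa_2.\ }$$
The lower bound extends to prediction sets of arbitrary shape. The upper bound is attained by a new monotone rule.

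Three propositions put this rate in context. `PCP` has $\Delta\gtrsim\kappa_1$ however it is tuned. The term $\kappa_2$ disappears if the test weight is revealed. It also disappears if robustness is dropped. To our knowledge, this is the first polynomial separation between robust calibration with and without test-time PI.

## 2 Background and related work

### 2.1 Weighted and privileged conformal prediction

Write $V_i=(1-M_i)W_i$ and $\Sigma=\sum_{i\le n}V_i$, so that $\mathbb E[V_i\mid S_i,Z_i]=1$. Throughout, an infimum over an empty set of thresholds equals 1. Define
$$Q(\gamma,w)=\inf\Big\{t\in[0,1]:\sum_{i\le n}V_i1\{S_i\le t\}\ge\gamma(\Sigma+w)\Big\}.$$
Weighted conformal prediction [2] outputs $Q(\tau,W_{n+1})$. For a parameter $\beta\in(0,\alpha)$, `PCP` outputs $Q(\tau+\beta,\tilde w)$, where $\tilde w$ is the empirical $(1-\beta)$-quantile of $W_1,\dots,W_n,\infty$. `PCP` is valid [1, Theorem 1], and both methods are monotone.

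### 2.2 Additional related work

The follow-up [3] studies `PCP` with inaccurate weights. The closest results to ours bound the coverage lost when a weighted quantile omits the test weight [4, 5]. Bhattacharyya and Barber [4] show that their bound is tight for their method by placing a poorly sampled group at the quantile. Our hard instances also use such a group, but apply to every robustly valid rule.

Thresholds that do not use the test weight also arise from rejection sampling [6] and from raising the nominal level [7, 8]. The lower bounds in [8, 9] concern fluctuations of training-conditional coverage. Our bound $\Delta\gtrsim\mu$ is a standard two-point argument, with a weight-proportional perturbation as in [8]. The term $\kappa_2$ needs a different argument. Optimal length with an observed test weight is studied in [10].

Score inflation is a monotone adversary in the sense of semi-random models [11]. Such adversaries are known to shift statistical thresholds in community detection [12]. Our construction bins the weights, as in [13]. It also draws on Bernoulli factories [14] and on unbiased estimation by randomly truncated series [15].

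## 3 Main results

### 3.1 Two baselines

**Proposition 1.** *For every $\beta\in(0,\alpha)$, `PCP` has $\Delta\gtrsim\kappa_1$.*

The second baseline is infeasible, because it reads the test weight. It is a version of Harrison's unnormalized importance-sampling p-value [16]:
$$\hat q=\inf\Big\{t\in[0,1]:W_{n+1}+\sum_{i\le n}V_i1\{S_i>t\}\le\alpha(n+1)\Big\}.\tag{1}$$

**Proposition 2.** *Rule (1) is monotone and valid, and has $\Delta\lesssim\mu$.*

The proofs are in Appendices A.2 and A.3.

### 3.2 The lower bound

**Theorem 1.** *Every valid rule has $\Delta\gtrsim\mu$. Every robustly valid rule has $\Delta\gtrsim\mu+\kappa_2$. Both bounds hold even if the rule knows the law of $(Z,M)$ and coverage is required only under regular laws with nonincreasing density.*

The proof is in Appendix A.4. It hides a subgroup of mass $\varepsilon$ whose scores are seldom observed. Shift the rest of the population upward by $2h$, so that the quantile passes the subgroup. The quantile then rises by only $2h-\Omega(\varepsilon)$. On samples that reveal the subgroup, robustness prevents the rule from making up this deficit. It must therefore lag on the other samples. But those samples do not depend on the subgroup's location, so the lag recurs at each of about $1/h$ locations. The accumulated lag destroys coverage.

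The theorem extends to arbitrary sets. Take $X$ constant and $Y=S$, with corrupted labels missing. Under a nonincreasing density, a set $C\subseteq[0,1]$ has probability at most $F(|C|)$. So the proof applies with the length $|C|$ in place of $\hat q$.

### 3.3 A matching method: Block Calibration

We would like to count the calibration scores below $t$, including the unobserved ones. Inverse weighting gives an unbiased count, but the law of its error depends on the unknown scores. The next lemma makes that law known, while keeping the count monotone.

**Lemma 1.** *There is an absolute constant $C$ with the following property. For each integer $w\ge1$ there are probability mass functions $g$ and $g_{N,a}$ on $\mathbb Z$, for $0\le a\le N\le w$, such that:*

1. *$g$ has variance at most $Cw^2$.*
2. *$g_{N,a}$ is stochastically nondecreasing in $a$.*
3. *Take $w$ bits, of which $k$ are ones, and reveal each independently with probability $1/w$. If $N$ bits are revealed and $a$ of these are ones, then $\mathbb E\,g_{N,a}(x)=g(x-k)$ for all $x$.*

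Thus one revealed bit, on average, suffices to sample the total $k$ plus noise whose law does not depend on the bits.

Define the *class* of sample $i$ as $\lceil\log_2W_i\rceil$, and let $p_j$ be the probability of class $j$. Write $[k]$ for $k$ clipped to $\{0,\dots,n+1\}$.

> **Algorithm 1: Block Calibration**
>
> **Input:** Calibration data and fixed integers $m_0,m_1,\ldots\ge0$, finitely many of them nonzero.
>
> **Process:**
> 1. For each $j$, create $m_j$ blocks of $2^j$ slots. Seat the class-$j$ samples, clean or corrupted, in index order until the slots run out. Give empty slots the score $+\infty$.
> 2. Reveal each seated clean sample $i$ of class $j$ with probability $W_i2^{-j}$. Reveal each empty class-$j$ slot with probability $2^{-j}$.
> 3. For block $b$, let $N_b$ count the revealed slots, and let $a_b(t)$ count those with score at most $t$.
> 4. Draw independent uniforms $\omega_b$. Let $T_b(t)$ be the $\omega_b$-quantile of $g_{N_b,a_b(t)}$, with $w$ equal to the block size.
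> 5. Let $\zeta$ denote a sum of independent variables, one per block, with the corresponding laws $g$. Let $c$ be the least integer with $\mathbb E\,[c-\zeta]\ge\tau(n+1)$.
>
> **Output:** $\hat q=\inf\{t\in[0,1]:\sum_bT_b(t)\ge c\}$.

**Theorem 2.** *For any $(m_j)$, Algorithm 1 is monotone and valid. Let $B\ge1$ be a power of two, and take $m_j=\lceil6(n+2)p_j2^{-j}\rceil$ if $2^j\le B$ and $m_j=0$ otherwise. Then, for continuous $F$,*
$$\tau\le\mathbb P(S_{n+1}\le\hat q)\le\tau+\mathbb P(W>B)+\frac2{n+1}.\tag{2}$$
*If $B$ is the least such power with $B\ge n\sqrt{\kappa_2}$, then $\Delta\lesssim\mu+\kappa_2$.*

The proofs are in Appendices A.5 and A.6. The weight distribution is used only for tuning, so misjudging it cannot cause undercoverage.

### 3.4 Calibration without robustness

The second bound of Theorem 1 fails for rules that are merely valid.

**Proposition 3.** *There is a valid rule with $\Delta\lesssim\mu$.*

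Appendix A.7 gives the construction. By Theorem 1, no such rule can be monotone once $\kappa_2/\mu$ is large enough.

## 4 Applications

### 4.1 Polynomial tails

Suppose $\mathbb P(W>w)\asymp w^{-p}$ for $w\ge1$. The results give the following orders, with constants that now also depend on the tail.

| | $p<1$ | $p=1$ | $1<p<2$ | $p\ge2$ |
|---|---|---|---|---|
| `PCP`, at least | $n^{-p/(p+1)}$ | $n^{-1/2}$ | $n^{-p/(p+1)}$ | $n^{-p/(p+1)}$ |
| **Best robust rule** | $n^{-2p/(p+2)}$ | $n^{-2/3}$ | $n^{-2p/(p+2)}$ | $n^{-1}$ |
| Robust with the test weight, at most | $n^{-p}$ | $(\log n)/n$ | $n^{-1}$ | $n^{-1}$ |

The case $p=1$ includes the probit model $\mathbb P(M=0\mid Z)=\Phi(Z)$ with standard normal $Z$.

For any fixed weight law, a robust rule can attain the classical rate $O(1/n)$ if and only if $\mathbb P(W>w)=O(w^{-2})$. With the test weight, $\mathbb EW<\infty$ suffices.

### 4.2 A rarely labeled subgroup

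Let $W=n^{2/3}$ with probability $n^{-2/3}$, and $W=1$ otherwise. Then $\mu\le2/n$ and $\kappa_2=n^{-2/3}$. Hiding the test weight raises the excess length from $O(1/n)$ to order $n^{-2/3}$, although $\mathbb EW\le2$.

This example is extremal. We always have $\mu\ge\max(\kappa_2^{3/2},1/n)$, so $\kappa_2/\mu\le n^{1/3}$.

## 5 Discussion

Robustness to inflated scores and a hidden test weight are each compatible with excess length of order $\mu$. Together they force the additional term $\kappa_2$, and nothing more.

The analysis assumes i.i.d. data, known corruption probabilities and fixed $\alpha$. The inflation in the lower bound depends on the whole calibration sample. For monotone rules this is immaterial, since the bound then follows from ordinary validity. Our constant in Lemma 1 is very large, so Algorithm 1 establishes the optimal rate but is not yet a practical replacement for `PCP`. We report no experiments. It remains open how much a coarse test-time signal about the weight would reduce the price.

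## A Theoretical results

### A.1 Two auxiliary lemmas

Throughout, $U=F(\hat q)$.

**Lemma 2.** *Under a regular law, $\mathbb E\hat q-q^*\le2(\mathbb EU-\tau)_++4\mathbb E(U-\tau)^2$. If $\mathbb EU\ge\tau$, the right side is at most $4(\mathbb EU^2-\tau^2)$.*

*Proof.* The derivative of $F^{-1}$ lies in $(0,2]$ and is 8-Lipschitz. Expanding around $\tau$ gives the first claim. For the second, use $\mathbb EU^2-\tau^2=\mathbb E(U-\tau)^2+2\tau(\mathbb EU-\tau)$. ∎

**Lemma 3.** *Let $\delta=\min\{1,\sup_t|n^{-1}\sum_{i\le n}V_i1\{S_i\le t\}-F(t)|\}$. Then $\mathbb E\delta^2\le35\mu$.*

*Proof.* Put $V_i'=V_i1\{W_i\le n\}$. The probability that $V_i'\ne V_i$ for some $i\le n$ is at most $n\mathbb E[W^{-1};W>n]\le\mu$. The process built from the $V_i'$ has bias at most $\mathbb P(W>n)\le\mu$.

Apply symmetrization, and then Doob's $L^2$ inequality along the sorted scores. The centered process has expected squared supremum at most
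$$16\,\mathbb E[V_1'^2]/n=16\,\mathbb E[W;W\le n]/n\le16\mu.$$
Hence $\mathbb E\delta^2\le\mu+2\mu^2+32\mu$. ∎

### A.2 Proof of Proposition 1

Take $S$ uniform and independent of $(Z,M)$, so that $q^*=\tau$. Put
$$\gamma=\min\{1-\alpha/2,\ (\tau+\beta)(1+\tilde w/\Sigma)\}\ge\tau.$$

**The level is too high.** Let $t=\kappa_1/2$, so that $\mathbb P(W>nt)>t$. If $\beta\ge t/2$, then $\gamma-\tau\gtrsim\kappa_1$.

Suppose instead that $\beta<t/2$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So, with probability at least $1/2$,
$$1+\#\{i\le n:W_i>nt\}>nt>\beta(n+1),$$
which forces $\tilde w>nt$. Markov's inequality gives $\mathbb P(\Sigma\le4n)\ge3/4$. Hence $\gamma\ge\tau+\min(\alpha/2,t/8)$ with probability at least $1/4$. In both cases, $\mathbb E\gamma-\tau\gtrsim\kappa_1$.

**The threshold follows the level.** Condition on $(Z_i,M_i)_{i\le n}$. If $\Sigma=0$, then $\hat q=1\ge\gamma$. Otherwise let
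$$\tilde F(s)=\Sigma^{-1}\sum_{i\le n}V_i1\{S_i\le s\},\qquad\tilde\delta=\sup_{s\in[0,1]}|\tilde F(s)-s|\le2\delta.$$
Set $T=\min\{\tilde F^{-1}(\gamma),1-\alpha/4\}$. Then $T\le\hat q$ and $|T-\gamma|\le\tilde\delta$.

The process $(\tilde F(s)-s)/(1-s)$ is a bounded mean-zero martingale on $[0,1-\alpha/4]$. Subtracting $1-\gamma$ times its stopped value gives
$$\mathbb E(\tilde F(T)-T)=\mathbb E\frac{(\tilde F(T)-T)(\gamma-T)}{1-T}\le\frac4\alpha\mathbb E\tilde\delta^2.$$
Also, $\tilde F(T)\ge\gamma$ unless $\tilde\delta\ge\alpha/4$. Therefore $\mathbb ET\ge\gamma-(16\alpha^{-2}+4\alpha^{-1})\mathbb E\tilde\delta^2$.

Removing the conditioning and using Lemma 3, we get $\Delta\ge c\kappa_1-C\mu$, where $c,C>0$ depend on $\alpha$. Since `PCP` is valid, Theorem 1 also gives $\Delta\gtrsim\mu$. Together these imply $\Delta\gtrsim\kappa_1$. ∎

### A.3 Proof of Proposition 2

Monotonicity is immediate.

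**Validity** follows the argument of [16]. Multiply the miscoverage indicator by $V_{n+1}$, which has conditional mean one, and use exchangeability:
$$\mathbb P(S_{n+1}>\hat q)\le\frac1{n+1}\mathbb E\sum_{l\le n+1}V_l\,1\Big\{\sum_{i\le n+1}V_i1\{S_i\ge S_l\}\le\alpha(n+1)\Big\}\le\alpha.$$
The last step follows by considering the qualifying index $l$ with the smallest score.

**Length.** Let $F$ be regular. Condition on $W_{n+1}=w$, and put $x=\alpha(n+1)-w\le n/2$. Add a fresh sample with index 0. The same symmetrization gives
$$1-\mathbb EU=\mathbb P(S_0>\hat q)=\frac1{n+1}\mathbb E\sum_{l=0}^nV_l\,1\Big\{\sum_{i=0}^nV_i1\{S_i>S_l\}\le x\Big\}\ge\frac{\mathbb E\min(x,\Sigma)}{n+1}.$$
Since $\Sigma\ge x$ unless $\delta>1/2$, we obtain $\mathbb EU-\tau\le\min(1,w/n)+4\mathbb E\delta^2$.

When $\delta<1$, the function $n^{-1}\sum_{i\le n}V_i1\{S_i>t\}$ is uniformly within $2\delta$ of $1-F(t)$. Also, $|x/n-\alpha|\le w/n$. Hence $|U-\tau|\le2\delta+\min(1,w/n)$, and this holds trivially when $\delta=1$. Average over $w$ and apply Lemmas 2 and 3. ∎

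### A.4 Proof of Theorem 1

For $\theta\in[1/8,1/4]$, let $L_\theta(s)=s+\theta s(1-s)$ on $[0,1]$. This distribution has a density with values in $[3/4,5/4]$ and slope $-2\theta$.

For $u\in[1/2,1-\alpha/2]$, the point $s=L_{1/4}^{-1}(u)$ satisfies $s\ge2/5$ and $1-s\ge2\alpha/5$. Therefore
$$L_\theta^{-1}(u)-L_{1/4}^{-1}(u)\ge\tfrac45(\tfrac14-\theta)s(1-s)\ge\tfrac\alpha8(\tfrac14-\theta).\tag{3}$$
Every $F$ below is concave and strictly increasing on $[0,1]$. By Jensen's inequality,
$$\mathbb EF(\hat q)\ge\tau\quad\Longrightarrow\quad\mathbb E\hat q\ge q^*.\tag{4}$$

#### Valid rules

Under $P_0$, let $S\mid Z\sim L_{1/4}$. Under $P_1$, let $S\mid Z\sim L_{1/4-v/8}$, where $v=\min(W/n,1)$. The marginal under $P_1$ is $L_{1/4-\mu/8}$. By (3), the two $\tau$-quantiles satisfy $q_1-q_0\ge\alpha\mu/64$.

A score is observed with probability $1/W$. So the $\chi^2$-divergence of $P_1$ from $P_0$ for one observation is at most $\mathbb E[v^2/W]/144\le\mu/(144n)$. For the whole sample it is at most $e^{\mu/144}-1\le\mu$.

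We have the exact expansion
$$L_{1/4}(q)=\tau+L_{1/4}'(q_0)(q-q_0)-(q-q_0)^2/4.$$
Validity under $P_0$ therefore gives $\mathbb E_0(\hat q-q_0)^2\le5\Delta$. By (4) and Cauchy–Schwarz,
$$\alpha\mu/64\le\mathbb E_1\hat q-q_0\le\Delta+\sqrt{5\Delta\mu}.$$
Thus $\Delta\gtrsim\mu$.

#### Robustly valid rules

It remains to show $\Delta\gtrsim\kappa_2$. Set
$$t=\frac{\sqrt{\kappa_2}}2,\qquad K=\lceil4/t\rceil+1,\qquad h=\frac\alpha{128K},\qquad\varepsilon=\frac{h^2}{32}.$$
Then $\varepsilon\asymp\kappa_2$ and $\varepsilon\le t^2<\mathbb P(W>nt)$.

**Step 1: the hidden subgroup.** Mark each sample having $W>nt$ independently with probability $\varepsilon/\mathbb P(W>nt)$. The rule does not see the marks. Each sample is marked with overall probability $\varepsilon$. Let $\mathcal E$ be the event that some clean calibration sample is marked. Then
$$\mathbb P(\mathcal E)\le\frac{n\varepsilon}{nt}\le\frac{(K-1)\varepsilon}4.\tag{5}$$

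**Step 2: the laws.** Let $a(\theta)=L_\theta^{-1}(\tau/(1-\varepsilon))$, which is continuous and decreasing in $\theta$. Since $\varepsilon\le\alpha/2$, inequality (3) applies and gives $a(1/8)-a(1/4)\ge\alpha/64=2Kh$. We can thus choose $1/4=\theta_0>\dots>\theta_K\ge1/8$ such that $a_k:=a(\theta_k)=a_0+2kh$.

For $1\le k\le K$, let $H_k$ be the symmetric triangular law on $[a_{k-1},a_{k-1}+h]$. Given the mark, draw the score independently of $(Z,M)$, as follows:

| | unmarked | marked |
|---|---|---|
| $P_k^-$ | $L_{\theta_{k-1}}$ | $H_k$ |
| $P_k^+$ | $L_{\theta_k}$ | $H_k$ |

Both laws satisfy $S\perp M\mid Z$. The marked component changes the slope of the marginal density by at most $4\varepsilon/h^2=1/8$. So both laws are regular, with nonincreasing densities.

Under $P_k^-$ the subgroup lies above $a_{k-1}$, so $q^*=a_{k-1}$. Under $P_k^+$ it lies below $a_k-4\varepsilon/5$, so
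$$F(a_k-4\varepsilon/5)\ge\tau-\tfrac54\cdot\tfrac{4\varepsilon}5+\varepsilon=\tau,$$
and hence $q^*\le a_k-4\varepsilon/5$.

**Step 3: two inequalities.** For $0\le k\le K$, let $b_k=\mathbb E[\hat q\,1_{\mathcal E^c}]$ when the unmarked scores follow $L_{\theta_k}$. No marked score is observed on $\mathcal E^c$, so $b_k$ does not depend on the marked law. Let $r_k=\mathbb E_{P_k^+}[\hat q\,1_{\mathcal E}]$, which lies in $[0,\mathbb P(\mathcal E)]$. The definition of $\Delta$, applied to $P_k^+$, gives
$$b_k+r_k\le a_k-4\varepsilon/5+\Delta.\tag{6}$$

Now draw the data from $P_k^-$ and inflate them. On $\mathcal E^c$, change nothing. On $\mathcal E$, replace each unmarked score $s$ by $L_{\theta_k}^{-1}(L_{\theta_{k-1}}(s))\ge s$. On $\mathcal E$, the inflated data are distributed exactly as under $P_k^+$. Robust validity and (4) give
$$b_{k-1}+r_k\ge a_{k-1}.\tag{7}$$

**Step 4: telescoping.** Put $e_k=b_k-a_k$ and $D=\Delta-4\varepsilon/5$. Inequality (6) gives $e_1\le D$. Subtracting (7) from (6) gives $e_k\le e_{k-1}+D$. Hence $e_{K-1}\le(K-1)D$.

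On the other hand, (7) and (5) give $e_{K-1}\ge-r_K\ge-(K-1)\varepsilon/4$. Thus $D\ge-\varepsilon/4$, and $\Delta\ge\varepsilon/2\gtrsim\kappa_2$. ∎

### A.5 Proof of Lemma 1

**Step 1: a very smooth noise law.** Let $\rho(z)=\big((z-\sin z)/z^3\big)^2$. This function is entire and is positive on $\mathbb R$. With absolute constants, $\rho(x)\asymp(1+|x|)^{-4}$ for real $x$, and $|\rho(z)|\lesssim e^{2|\operatorname{Im}z|}(1+|z|)^{-4}$ for complex $z$.

Since $1+|x|\le(1+|x+z|)(1+|z|)$, there is an absolute constant $C_0\ge1$ with
$$|\rho(x+z)|\le C_0e^{6|z|}\rho(x),\qquad x\in\mathbb R,\ z\in\mathbb C.$$
Let $A=C_0e^{12}$. Cauchy's estimate on a circle of radius $r$ gives
$$|\rho^{(r)}(y)|\le r!\,r^{-r}C_0e^{12r}\rho(x)\le A^r\rho(x)\qquad\text{for }r\ge1,\ |y-x|\le r.$$

Define $g(x)\propto\rho(x/(20Aw))$ on $\mathbb Z$. The two-sided bound on $\rho$ gives property 1. Write $\nabla g(x)=g(x-1)-g(x)$. The mean value theorem for finite differences yields
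$$|\nabla^rg(x)|\le(20w)^{-r}g(x),\qquad r\ge0.\tag{8}$$

**Step 2: the kernel.** For $0\le r\le w$, let $c_r=\binom wr/\mathbb P(\mathrm{Bin}(w,1/w)\ge r)$. Then $c_0=1$ and $c_1\ge w$. For $r\ge1$ we have $\mathbb P(\mathrm{Bin}(w,1/w)=r)\ge e^{-1}\binom wrw^{-r}$, so $c_r\le ew^r$. Define
$$g_{N,a}=\sum_{r=0}^N\frac{\binom ar}{\binom Nr}\,c_r\,\nabla^rg.$$
By (8), $g_{N,a}\ge(1-e/19)g>0$. Each term with $r\ge1$ sums to zero over $\mathbb Z$. So $g_{N,a}$ is a probability mass function.

**Step 3: monotonicity.** Let $G_{N,a}$ be the distribution function of $g_{N,a}$. Note that $\sum_{y\le x}\nabla^rg(y)=-\nabla^{r-1}g(x)$ for $r\ge1$. For $a<N$ we have $\binom a{r-1}/\binom Nr\le r/N$, with equality at $r=1$. Pascal's identity and (8) then give
$$G_{N,a}(x)-G_{N,a+1}(x)=\sum_{r=1}^N\frac{\binom a{r-1}}{\binom Nr}c_r\nabla^{r-1}g(x)\ge\frac{w\,g(x)}N\Big(1-e\sum_{r\ge2}r\,20^{1-r}\Big)>0.$$
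This is property 2.

**Step 4: exactness.** Given $N$, the revealed set is a uniform subset of size $N$. So for $r\le N$, the conditional mean of $\binom ar/\binom Nr$ is $\binom kr/\binom wr$. Averaging over $N$ gives
$$\mathbb E\,g_{N,a}(x)=\sum_r\binom kr\nabla^rg(x)=(I+\nabla)^kg(x)=g(x-k).$$
This is property 3. ∎

### A.6 Proof of Theorem 2

**Monotonicity.** Raising a score leaves every $N_b$ unchanged and can only lower $a_b(t)$. By Lemma 1 it can only lower $T_b(t)$, and so can only raise $\hat q$.

**The law of the threshold.** Condition on all pairs $(S_i,Z_i)$, $i\le n$, including the unobserved scores. This fixes the seating. Since $S\perp M\mid Z$, the slots are revealed independently, each with probability one over its block size.

Let $J(t)$ count the seated samples with $S_i\le t$. By Lemma 1, for each fixed $t$ the sum $\sum_bT_b(t)$ has the law of $J(t)+\zeta$, with $\zeta$ independent of the data. Both expressions are nondecreasing and right-continuous in $t$. Hence $\hat q$ has the same distribution function as
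$$\tilde q=\inf\{t\in[0,1]:J(t)+\zeta\ge c\}.$$

Let $S_{(k)}$ be the order statistics of all $n$ true scores, with $S_{(0)}=0$ and $S_{(n+1)}=1$. Extend the i.i.d. sequence, and let $O_m$ be the number of samples left unseated if the first $m$ are offered seats. This count is symmetric in those $m$ samples and nondecreasing in $m$. With $K_0=[c-\zeta]$,
$$S_{(K_0)}\le\tilde q\le S_{([K_0+O_n])}.\tag{9}$$

**Validity.** The variable $K_0$ is independent of the data. By exchangeability, the coverage is at least $\mathbb EK_0/(n+1)\ge\tau$.

**Unseated samples.** From now on use the stated $m_j$. A binomial variable exceeds or equals $k$ with probability at most $2^{-k}$ whenever $k$ is at least six times its mean. So for $m\le n+2$, a class with $2^j\le B$ and $p_j>0$ contributes at most
$$\sum_{k>m_j2^j}2^{-k}\le2^{-2^j}$$
to $\mathbb EO_m$. Summing over classes gives $\mathbb EO_m\le1+m\,\mathbb P(W>B)$.

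**Overcoverage.** Let $F$ be continuous. Replace $O_n$ in (9) by $O_{n+1}$, which is independent of the rank of the test score. The coverage is then at most $(\mathbb EK_0+\mathbb EO_{n+1})/(n+1)$. Minimality of $c$ gives $\mathbb EK_0\le\tau(n+1)+1$, and (2) follows.

**Length.** The moment $\mathbb EU^2$ is the probability that two fresh scores are both at most $\tilde q$. Put $K=[K_0+O_{n+2}]$. Conditioning on $\zeta$ and on the unordered set of $n+2$ samples gives
$$\mathbb EU^2\le\mathbb E\frac{K(K+1)}{(n+1)(n+2)}\le\frac{\mathbb EK^2}{(n+1)^2}+\frac1{n+1}.$$
Now $K^2\le K_0^2+2(n+1)O_{n+2}$. Clipping is 1-Lipschitz, so $\operatorname{Var}K_0\le\operatorname{Var}\zeta$. Consequently,
$$\mathbb EU^2-\tau^2\le\frac5{n+1}+3\,\mathbb P(W>B)+\frac{\operatorname{Var}\zeta}{(n+1)^2}.$$
By Lemma 1,
$$\operatorname{Var}\zeta\le C\sum_jm_j4^j\lesssim n\,\mathbb E[W;W\le B]+B^2.$$
The stated $B$ satisfies $\mathbb P(W>B)\le\kappa_2$ and $B^2\le4n^2\kappa_2+1$. It also satisfies $B\le2n$, so $\mathbb E[W;W\le B]\le2n\mu$. Since $\mu\ge1/n$, Lemma 2 gives $\Delta\lesssim\mu+\kappa_2$. ∎

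### A.7 Proof of Proposition 3

The rule below uses only the order of the scores, with ties broken by independent uniforms. It returns an observed score, 0, or 1. By the randomized probability integral transform, we may analyze it with $S$ uniform. Undoing the transform can only increase coverage, and it leaves $U$ unchanged when $F$ is continuous.

**The rule.** Draw two independent Poisson$(n/4)$ sizes. If their sum exceeds $n$, return 1. Otherwise form two disjoint samples of those sizes. The first case has probability at most $2/n$ and can only raise the output. We may therefore analyze two unrestricted Poisson samples and add $2/n$ to $\mathbb EU^2$.

Add to the second sample artificial clean points of weight 1, forming a Poisson process of rate $n/4$ on $\mathbb R\setminus[0,1]$. Give every point an independent uniform $\omega_i$. Call a point *$j$-active* if it is clean, $W_i\le2^j$, and $\omega_i\le W_i2^{-j}$.

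Put $s_j=2^{j+2}/n$ and start at $x_{-1}=1+\tau$. For $j=0,1,\dots$:

1. Take the $j$-active class-$j$ points of the first sample that lie below $x_{j-1}$. Keep each with probability $(1-s_j/\alpha)_+$, and let $A_j$ count those kept.
2. Move down to the $A_j$-th $j$-active point of the second sample strictly below $x_{j-1}$, staying put if $A_j=0$. Call the new position $x_j$.

The position stops changing once $s_j\ge\alpha$. Return the final position $x_\infty$, clipped to $[0,1]$.

**Increments.** Define
$$F_j(x)=\mathbb P(S\le x,\,W\le2^j)+\max(x-1,0)+\min(x,0),\qquad y_j=F_j(x_j).$$
Then $y_{-1}=\tau$ and $y_j\to x_\infty$. Put $u_j=F_j(x_{j-1})-F_{j-1}(x_{j-1})\in[0,p_j]$.

Distinct classes of the first sample are independent. So, given the past, $A_j$ is Poisson with mean $u_j(1/s_j-1/\alpha)_+$. The second sample is explored only downward. By the strong Markov property, its $j$-active points below $x_{j-1}$ form a Poisson process with intensity $dF_j/s_j$, independent of $A_j$ given the past. Hence
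$$y_j-y_{j-1}=u_j-s_j(E_1+\dots+E_{A_j}),$$
where the $E_i$ are independent standard exponentials.

If $s_j\ge\alpha$, the increment is $u_j\ge0$. If $s_j<\alpha$, it has conditional mean $u_js_j/\alpha$ and conditional variance at most $2u_js_j$, and
$$\mathbb E\big[e^{-(y_j-y_{j-1})/\alpha}\mid\text{past}\big]=\exp\Big(-\frac{u_j}\alpha+u_j\Big(\frac1{s_j}-\frac1\alpha\Big)\frac{s_j}{\alpha-s_j}\Big)=1.$$

**Validity.** It follows that $\mathbb Ee^{-(x_\infty-\tau)/\alpha}\le1$. Since $\min(x,1)\ge1-\alpha e^{-(x-\tau)/\alpha}$ for all $x$, we get $\mathbb EU\ge\tau$.

**Length.** Let $D=\sum_jp_j\min(1,s_j/\alpha)\le\min(1,8\mu/\alpha)$. Then $x_\infty-\tau$ is the sum of a drift in $[0,D]$ and a martingale of variance at most $2\alpha D\le D$. Thus $\mathbb EU^2\le\mathbb Ex_\infty^2\le\tau^2+6D$. Restoring the term $2/n$ and applying Lemma 2 gives $\Delta\lesssim\mu$. ∎
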